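# Worst-Case Accuracy of the Best Class Tree for Multiclass SVM in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

When there are many classes, a multiclass Support Vector Machine (SVM) is often replaced by a tree of smaller ones. Martín-Barragán, Prieto and Liu proposed trees with a multiobjective SVM at each node, and asked how the classes should be divided. We determine limits on what any division can achieve. The data have $m$ classes and a fixed number $l$ of attributes, and one linear multiclass classifier separates them without error. The trees have linear nodes with at most $b$ branches, and at most one leaf per class.

For $l=4$ we construct data on which every tree has accuracy at most $7(b/m)^{1/3}$. The exponent is optimal when $b$ and $m/b$ tend to infinity: every separable data set then admits a tree with accuracy at least $(b/m)^{1/3+o(1)}$. For every integer $t\ge2$ we also construct data with at most $t^6$ attributes, and very small margins, on which every tree has accuracy $O_t(b\,m^{-1+5/t})$. So in a large fixed dimension, the best division can be little better than keeping $b$ classes and discarding the rest.

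**KEYWORDS:** Multiclass SVM; Multidecision tree; Division of classes; Approximation error

## 1 Introduction

Classification problems with many classes are common, and all-together SVMs become expensive on them. Multiobjective versions are especially affected, since they have one objective for each ordered pair of classes. A usual remedy is to divide the classes recursively into groups and solve a small problem at each node of the resulting tree, see [1, 4].

In [10], Martín-Barragán, Prieto and Liu proposed several multiobjective SVMs and characterized the Pareto-optimal solutions of their projected model. For many classes they suggested a multidecision tree with one such SVM at each node. Their experiments indicate that this works well with a suitable division, and they left the optimal division as an open problem. This raises the question of how good the optimal division can be guaranteed to be.

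The closest work is by Daniely, Sabato and Shalev-Shwartz [3]. They proved that binary class trees are strictly less expressive than all-together classifiers when $l\ge2$ and $m\ge3$. They also showed that, for roughly balanced classes and $m\gg l$, a tree with a balanced *random* top division has error at least about $1/2$. That bound does not apply to divisions chosen from the data. Daumé et al. [4] observed that representing a Voronoi diagram exactly may need quadratically many nodes. In the plane, the binary space partitions of [15] give accuracy $\Omega(1/\log m)$ on separable data, by keeping the best cell of each class. Pach and Tardos [14] studied the related problem of separating planar convex sets without cutting them. We know of no earlier bound showing that the accuracy of the *best* division tends to zero in a fixed dimension.

In this paper we study the worst-case accuracy $\mathcal A_l(m,b)$ of the best tree on separable data. Our first contribution is its exponent for four attributes. We prove that
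$$c_\varepsilon\,(b/m)^{1/3+\varepsilon}\le \mathcal A_4(m,b)\le 7\,(b/m)^{1/3}.$$
The upper bound holds for all $2\le b\le m$. The lower bound holds for every $\varepsilon>0$ once $b$ exceeds a constant depending on $\varepsilon$. It is a case of a guarantee in every dimension, with exponent $(k-1)/(k+1)+\varepsilon$, where $k=\lceil l/2\rceil$.

The second contribution is the bound $\mathcal A_l(m,b)=O_t(b\,m^{-1+5/t})$ for $l\ge t^6$. Accuracy $b/m$ is always available. Hence no division rule can improve on this trivial guarantee by a fixed power of $m$ in all dimensions.

Several tools come from computational geometry. The guarantee uses random sampling and shallow cuttings [2, 11] in both the primal and the dual space, as in the incidence bounds of Chan and Har-Peled [9]. What we add is a selection step that turns overlapping lists of classes into a tree with one leaf per class. The four-dimensional example starts from Elekes' point-line grid [6] and Erickson's lifting by squared linear forms [7], and perturbs them so that an arbitrary hyperplane is useful at few grid points. The last example uses widely separated scales, a classical device for decision trees [13], and the heavy-path idea of [16].

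Section 2 defines the trees. Section 3 proves the guarantee, and Section 4 gives the matching example. Section 5 treats larger dimensions, and Section 6 concludes. Two auxiliary lemmas are proved in the appendices.

## 2 Multidecision trees for many classes

Write $[n]=\{1,\dots,n\}$. A training set $I$ is a finite list of objects in $\mathbb R^l$, divided into nonempty classes $I_1,\dots,I_m$. We call it *separable* if there are affine functions $f_p(x)=(W^p)^Tx+B^p$ with
$$f_p(x)>f_q(x),\qquad x\in I_p,\ q\ne p. \tag{1}$$
This is equivalent to feasibility of the hard-margin all-together problem **HMAT** of [10].

A *linear machine* is a list of affine scores. It sends $x$ to the first index with the largest score. A *$b$-tree* is a rooted tree in which each internal node has at most $b$ children and chooses among them by a linear machine. Its leaves carry distinct classes, and we identify a leaf with its class.

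A class may have no leaf. This changes nothing, since it could be given a leaf that no object reaches. After deleting redundant branches, we may assume that each internal node has at least two children, with pairwise distinct scores.

The decision rule of [10, equation (2)] maximizes sums of signed distances to hyperplanes, so it is a linear machine. Our upper bounds on accuracy therefore hold for trees built from **SMAT**, **SMOAA**, **SMOAO** or **SPMAT**, whatever costs and Pareto-optimal solutions are used.

Let $\operatorname{acc}_p(T)$ be the fraction of $I_p$ that the tree $T$ classifies correctly. Define
$$\operatorname{acc}(T)=\frac1m\sum_{p=1}^m\operatorname{acc}_p(T),\qquad 
\mathcal A_l(m,b)=\inf_{I\text{ separable}}\ \max_{T\text{ a }b\text{-tree}}\operatorname{acc}(T).$$
The maximum is over the shape of the tree, the division of the classes and all the node classifiers. Adding zero attributes shows that $\mathcal A_l$ is nonincreasing in $l$. A single node using $b$ of the functions $f_p$ shows that $\mathcal A_l(m,b)\ge b/m$ for $b\le m$.

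## 3 A division with guaranteed accuracy

Let $k=\lceil l/2\rceil$. We need a form of shallow cutting in which a linear machine locates the points.

**Lemma 3.1.** *There is a constant $C=C(l)$ with the following property. Let $r\ge2$ be an integer and $N=\lceil C(r\ln r)^k\rceil\ge r$. Let $\nu$ be a probability measure on a finite family of affine functions on $\mathbb R^l$, and let $Z\subset\mathbb R^l$ be finite. Then there are a nonempty subfamily $R$ with $|R|\le N$, at most $N$ simplices, and a linear machine such that, with $F=\max_{f\in R}f$:*

1. *the machine sends each $z\in Z$ to a simplex containing it;*
2. *$F$ is affine on each simplex;*
3. *$\nu\{f:f(v)>F(v)\}\le1/r$ at every vertex $v$ of these simplices.*

The proof is in Appendix 1. We apply the lemma once to the objects and once to the weight vectors of the classes.

**Theorem 3.2.** *For every $l\ge1$ and $\varepsilon>0$ there are $b_0$ and $c>0$ such that*
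$$\mathcal A_l(m,b)\ge c\,(b/m)^{\frac{k-1}{k+1}+\varepsilon}\qquad\text{for all } m\ge b\ge b_0 .$$

*Proof.* Fix a large $r$, take $N$ from Lemma 3.1, and set
$$K=\frac{4(l+1)^2N}{r},\qquad \Lambda=\frac{rN}{4(l+1)}>1,\qquad b_0=\max\{N+N^2,\ 2(l+1)N,\ 2\Lambda\}.$$
Consider separable sets with at most $n$ classes and an arbitrary probability measure $\mu$ on the objects. Let $\phi(n)$ be the infimum, over these, of the largest weight that a $b$-tree classifies correctly. Then $\phi(n)=1$ for $1\le n\le b$. We will show that
$$\phi(n)\ge\frac{\phi(n/\Lambda)}{64K},\qquad n>b\ge b_0. \tag{2}$$
Discard objects of weight zero, and put $u(x)=\max_p f_p(x)$.

*Step 1: dividing the objects.* Apply Lemma 3.1 to the functions $f_p$ with $Z=I$. Take $\nu$ to be the average of the uniform measure on the classes and the measure $p\mapsto\mu(I_p)$. Call the classes in the resulting subfamily $R$ *exceptional*.

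Let $I^i$ be the set of objects sent to simplex $i$. Let $P_i$ be the set of classes $p$ with $f_p>F$ at some vertex of that simplex. Then
$$|P_i|\le\frac{2(l+1)n}{r},\qquad \sum_{p\in P_i}\mu(I_p)\le\frac{2(l+1)}r. \tag{3}$$
If $x\in I^i\cap I_p$ and $p\notin R$, then $f_p(x)>F(x)$ by (1). Since $f_p-F$ is affine on the simplex, $p\in P_i$.

*Step 2: dividing each list of classes.* For each nonempty $I^i$, apply Lemma 3.1 to the functions
$$\varphi_x(w)=w^Tx-u(x),\qquad x\in I^i,$$
with the normalized measure $\mu$ and $Z=\{W^p:p\in P_i\}$. We obtain a set $R_i$ of objects and a function $F_i$. Call the classes of the objects in $R_i$ exceptional as well.

Partition $P_i$ according to the simplex to which $W^p$ is sent. Split the parts further into at most $2N$ groups in total, each of size at most $\lceil |P_i|/N\rceil\le\lceil n/(2\Lambda)\rceil\le n/\Lambda$.

A *candidate* is a triple $\gamma=(i,\Gamma,v)$, where $\Gamma$ is one of these groups and $v$ is a vertex of its simplex. Its score is $g_\gamma(x)=v^Tx-F_i(v)$. By part 3 of the lemma,
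$$\mu\{x\in I^i:g_\gamma(x)>u(x)\}\le\mu(I^i)/r. \tag{4}$$

Let $x\in I^i\cap I_p$ with $p$ not exceptional. Then $\varphi_x(W^p)=-B^p$, while (1) gives $\varphi_{x'}(W^p)<-B^p$ for every $x'\in R_i$. So $\varphi_x-F_i$ is positive at $W^p$, and hence at a vertex of its simplex. We can therefore fix a candidate $\gamma(x)=(i,\Gamma,v)$ with $p\in\Gamma$ and $g_{\gamma(x)}(x)>u(x)$.

There are at most $N+N^2\le b$ exceptional classes. If their weight is at least $1/2$, a single node classifies them all correctly, which suffices for (2). We assume from now on that their weight is less than $1/2$.

*Step 3: selecting candidates.* Say that $\gamma=(i,\Gamma,v)$ *concerns* $x$ if either

- $x\in I^i$ and $g_\gamma(x)>u(x)$, or
- the class of $x$ belongs to $\Gamma$.

By (4) and (3), the $\mu$-average number of candidates concerning an object is at most
$$\frac{2(l+1)N}{r}+\frac{2(l+1)^2N}{r}\le K.$$
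By Markov's inequality, the objects of nonexceptional classes that are concerned by at most $4K$ candidates have weight at least $1/4$.

Select each candidate independently with probability $1/(8K)$. Call an object $x$ of a nonexceptional class *served* if $\gamma(x)$ is selected and no other candidate concerning $x$ is selected. Each object counted above is served with probability at least $1/(16K)$. Hence some selection serves weight at least $1/(64K)$.

*Step 4: building the tree.* At the root, use the machine of Step 1. At child $i$, use the scores of the selected candidates with first entry $i$. There are at most $2(l+1)N\le b$ of them. A served object $x$ reaches $\gamma(x)$, because this is the only score at that node that exceeds $u(x)$.

Below each selected candidate, attach a best $b$-tree for the served objects that reach it. These objects belong to at most $n/\Lambda$ classes. A class with a served object lies in the group of only one selected candidate, so no class receives two leaves. Deleting branches with no served objects does not change the route of any served object. This proves (2).

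Iterating (2) at most $\lceil\log_\Lambda(m/b)\rceil$ times gives
$$\phi(m)\ge\frac1{64K}\,(b/m)^{\ln(64K)/\ln\Lambda}.$$
As $r\to\infty$, the exponent tends to $(k-1)/(k+1)$. Finally, take $\mu(x)=1/(m|I_p|)$ for $x\in I_p$. □

The theorem asserts that a good tree exists. It does not assert that a particular SVM training procedure finds it.

## 4 A matching example with four attributes

For $l=4$ the exponent in Theorem 3.2 is $1/3+\varepsilon$. We now show that $1/3$ cannot be lowered.

### 4.1 The training set

Let $2\le b\le m$ and $D=\lceil(m/b)^{1/3}\rceil$. The classes are any $m$ pairs $(a,c)\in[D]\times[\lceil m/D\rceil]$, which we view as lines $y=as+c$. A *site* is a point
$$(s,y)\in[bD]\times[\,bD^2+\lceil m/D\rceil\,].$$
Each line contains exactly $bD$ sites. Let $S$ be the number of sites, and put $\theta=1/(4DS)$ and $\eta=\theta/(2D)$.

For each site $(s,y)$ on the line $(a,c)$ and each $\xi\in[S]^2$, the class $(a,c)$ contains the object
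$$x=(s,y,s^2,sy)+\theta\xi_1(1,0,2s,y)+\theta\xi_2(0,1,0,s)+\eta(0,0,1,a). \tag{5}$$
The first term is a point on a surface, and the next two are tangent to that surface. Only the last term distinguishes the classes passing through the site.

Define
$$f_{a,c}(x)=2ax_4+2cx_2-a^2x_3-2acx_1-c^2 .$$
Take the object (5), another class $(a',c')$, and $d=y-a's-c'$. Direct substitution gives
$$f_{a,c}(x)-f_{a',c'}(x)=d^2-2\theta d\,(a'\xi_1-\xi_2)+\eta(a-a')^2 .$$
Here $2\theta|a'\xi_1-\xi_2|\le1/2$. If the integer $d$ is nonzero, the difference is at least $1/2$. If $d=0$, then $a'\ne a$ and the difference is at least $\eta$.

So the set is separable, with geometric margins at least $m^{-O(1)}$. It has $m^{O(1)}$ objects, and after multiplication by $1/\eta$ their coordinates are integers of size $m^{O(1)}$.

### 4.2 The accuracy of any division

**Theorem 4.1.** *On this training set, any classifier determined by membership in at most $mb/2$ halfspaces has accuracy at most $7(b/m)^{1/3}$. In particular, $\mathcal A_4(m,b)\le7(b/m)^{1/3}$ for all $2\le b\le m$.*

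*Proof.* Fix a site and $\xi$, and let $a$ range over the real interval $[1,D]$ in (5). This gives a segment parallel to the fourth axis. There are $S^3$ such segments, and the objects on any one of them belong to distinct classes.

Consider a halfspace with boundary $w^Tx+\beta=0$. If $w_4=0$, membership is constant on each segment. Otherwise normalize $w_4=1$. The products of $w$ with the two tangent vectors in (5) are
$$w_1+2w_3s+y\qquad\text{and}\qquad w_2+s.$$
At most one site makes both smaller than $1/2$ in absolute value, since the second condition determines $s$ and the first then determines $y$.

At any other site, there is a coordinate of $\xi$ whose increase by one shifts $w^Tx$ by a fixed amount of absolute value at least $\theta/2$. Along a segment, $w^Tx$ varies by only $\eta(D-1)<\theta/2$. Thus the boundary meets at most $S$ of the $S^2$ segments at that site. Including the one remaining site, it meets at most $2S^2$ segments.

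All the boundaries together therefore cut the segments into at most $S^3+mbS^2$ pieces. The classifier is constant on each piece, so it is correct on at most one object there. The classes have equal size, and there are $mbDS^2$ objects. The accuracy is at most
$$\frac{S+mb}{mbD}\le\frac{bD^2}m+\frac2D+\frac1m\le7\,(b/m)^{1/3}.$$

A $b$-tree is determined by one halfspace for each pair of siblings. If node $v$ has $b_v$ children, the number of such pairs is
$$\sum_v\binom{b_v}2\le\frac b2\sum_v(b_v-1)\le \frac{mb}2.\qquad\square$$

The same count covers nodes that decide by one-against-one voting among their children. Combining Theorems 3.2 and 4.1 gives the exponent.

**Corollary 4.2.** *If $b\to\infty$ and $m/b\to\infty$, then $\mathcal A_4(m,b)=(b/m)^{1/3+o(1)}$.*

## 5 Accuracy close to the trivial bound

We now nest a construction of this kind, so that each layer of an object is visible only to comparisons that are tied on all earlier layers.

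### 5.1 The training set

Fix an integer $t\ge2$, and put
$$n=t^3+1,\qquad J=2t^2,\qquad D=\lceil m^{1/t^3}\rceil,\qquad A=\lceil m^{1/t^2}\rceil .$$
The objects will be symmetric $n\times n$ matrices of trace zero. This space has dimension $(t^6+3t^3)/2\le t^6$. Its affine functions are $h(X)=\beta+\langle Q,X\rangle$, with $Q$ symmetric and of trace zero.

The classes are any $m$ vectors $p\in[D]^{n-1}\times\{1\}$. No two of them are parallel. Let
$$Z=\{-A,\dots,A\}^n,\qquad \rho=\frac1{2A+1},\qquad \delta=\frac{\rho}{2^nnD}.$$
For uniform $z\in Z$, any subspace $V$ and any class $p$,
$$\Pr(z\perp V)\le\rho^{\dim V},\qquad \Pr(z\perp p)\ge\delta. \tag{6}$$
The first bound holds because $\dim V$ coordinates of $z$ are determined by the others. For the second, $p^Tz$ takes at most $nD/\rho$ values on $\{0,\dots,A\}^n$. Subtracting one fixed point of a largest level set from all its points gives at least $\delta|Z|$ solutions in $Z$.

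The *block* of $z\in Z$ is the sequence of $n+1$ matrices
$$zz^T,\quad ze_1^T+e_1z^T,\quad\dots,\quad ze_n^T+e_nz^T .$$
A *word* of class $p$ consists of the blocks of vectors $z_1,\dots,z_J\in Z\cap p^\perp$, followed by $-pp^T$. Write it as $(U_1,\dots,U_L)$, where $L=J(n+1)+1$. Let $\mathcal U$ be the finite set of all block matrices and all matrices $-pp^T$.

Choose $m^5(|\mathcal U|+1)^2$ positive *scales* $\theta_1>\theta_2>\cdots$ with $4\theta_{i+1}\le\theta_i^{L+1}$, where $\theta_1$ is sufficiently small in terms of $m$ and $t$. For each word of class $p$ and each scale $\theta$, class $p$ contains the trace-zero part of
$$X=\sum_{i=1}^L\theta^iU_i .$$

This set is separated by $f_q(X)=-q^TXq/\|q\|^2$. Indeed, adding a multiple of the identity shifts all these scores equally, so we may ignore the trace. For $q\ne p$, consider $f_p(X)-f_q(X)$ as a polynomial in $\theta$.

- If some $z_j$ is not orthogonal to $q$, the first such $j$ gives the lowest nonzero coefficient, $(q^Tz_j)^2/\|q\|^2>0$.
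- Otherwise the only nonzero coefficient is $\|p\|^2-(q^Tp)^2/\|q\|^2>0$.

There are finitely many such polynomials, so (1) holds when $\theta_1$ is small.

### 5.2 Reduction to lexicographic comparisons

The *signature* of $h=(\beta,Q)$ on a word is $(\beta,\langle Q,U_1\rangle,\dots,\langle Q,U_L\rangle)$. Its truncation after block $j$ depends only on $z_1,\dots,z_j$, and is defined for arbitrary vectors of $Z$.

In a given tree, a non-root node *leads at time $j$* if the truncated signature of its score is lexicographically maximal among its siblings, with equality allowed. A leaf is *alive at time $j$* if all non-root nodes on its path lead. The sets $\mathcal L_j$ of alive leaves are nonempty, and $\mathcal L_0\supseteq\dots\supseteq\mathcal L_J$.

**Lemma 5.1.** *Let $T$ be a $b$-tree. For all but a fraction $1/m$ of the scales $\theta$, there is a $b$-tree $T_\theta$ with the same leaves and distinct sibling scores that has the following property. For every object of scale $\theta$, the leaf it reaches in $T$ is alive in $T_\theta$ at time $J$.*

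The proof is in Appendix 2. We now fix one tree $T_\theta$.

### 5.3 Ties between branches

Order the children of each node by decreasing number of leaves. This also orders the leaves from left to right.

Two siblings $c,c'$ are *tied at time $j$* if their truncated signatures are equal. This is equivalent to
$$\beta_c=\beta_{c'},\qquad (Q_c-Q_{c'})z_i=0\quad\text{for all } i\le j. \tag{7}$$
In that case $Q_c-Q_{c'}\neq0$, because sibling scores are distinct.

Let $\lambda$ be the first leaf of $\mathcal L_{j-1}$. Let $E_j$ be the event that some node $c$ on the path to $\lambda$ satisfies both of the following:

- $c$ and all its non-root ancestors lead at time $j$;
- $c$ is tied with a sibling at time $j$.

**Lemma 5.2.** *For any fixed $z_1,\dots,z_{j-1}$ and uniform $z_j\in Z$, we have $\Pr(E_j)\le2n^2\rho$.*

*Proof.* For each value $z$ of $z_j$ that gives $E_j$, choose such a node $c$ and a tied sibling $c'$, and put $Q=Q_{c'}-Q_c$. This matrix is nonzero and has trace zero. It therefore has a positive diagonal entry, or a zero diagonal and a nonzero off-diagonal entry. So $v^TQv>0$ for one of the $n^2$ vectors $e_i$ and $e_i\pm e_{i'}$, $i<i'$. Assign such a vector $v$ to $z$.

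Suppose that two distinct values $z$ and $z'=z+sv$ are assigned the same $v$. Their nodes lie on the same path, so we may assume that the node $c$ of $z$ is equal to or above the node of $z'$. The siblings $c,c'$ are tied at time $j-1$, and $Qz=0$. Hence
$$z'^TQz'=s^2v^TQv>0 .$$
So $c$ does not lead at time $j$ when $z_j=z'$, a contradiction.

Each line parallel to $v$ thus contains at most one value assigned to $v$. At most $2\rho|Z|$ such lines meet $Z$. Summing over $v$ proves the bound. □

For a leaf $p$, consider the pairs $(c,c')$ in which $c$ is on the path to $p$ and $c'$ is an earlier sibling of $c$. Moving to a child other than the first at least halves the number of leaves. So there are at most
$$H=b\log_2m$$
such pairs. Let $V_j(p)$ be the span of the ranges of $Q_c-Q_{c'}$ over those pairs that are tied at time $j$. By (7), $V_j(p)\subseteq V_{j-1}(p)$, and $V_j(p)$ is orthogonal to $z_1,\dots,z_j$.

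**Lemma 5.3.** *If $p\in\mathcal L_j$, $|\mathcal L_j|\ge2$ and $E_j$ fails, then $\dim V_j(p)<\dim V_{j-1}(p)$.*

*Proof.* If $\lambda$ were in $\mathcal L_j$, the point where another alive leaf branches off its path would give $E_j$. So $\lambda\ne p$.

Let $c$ and $c'$ be the siblings at which the paths to $p$ and $\lambda$ separate, with $c$ on the path to $p$. Both leaves are in $\mathcal L_{j-1}$, so $c'$ precedes $c$ and they are tied at time $j-1$. They are not tied at time $j$. Otherwise $c'$ would lead, as $c$ and its ancestors do, and $E_j$ would hold.

Thus $(Q_c-Q_{c'})z_j\ne0$. It follows that $z_j$ is orthogonal to $V_j(p)$ but not to $V_{j-1}(p)$. □

### 5.4 The accuracy of any division

**Theorem 5.4.** *For every integer $t\ge2$ there is a constant $C_t$ such that, for all $l\ge t^6$ and $2\le b\le m$,*
$$\mathcal A_l(m,b)\le C_t\,b\,m^{-1+5/t}.$$
*For each $m$ and $t$, one training set gives this bound for all $b$.*

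*Proof.* We may assume $m\ge16$. Let $\mathbb P$ be the uniform law on $Z^J$. Let $\mathbb P_p$ be this law conditioned on $z_1,\dots,z_J\perp p$. By Lemma 5.1, it suffices to prove for each tree $T_\theta$ that
$$\sum_p\mathbb P_p(p\in\mathcal L_J)=O_t(b\,m^{5/t}), \tag{8}$$
where the sum is over the classes that have a leaf.

Put $M=(\rho/\delta)^J=O_t(m^{2/t})$, so that $\delta^{-j}\le M\rho^{-j}$ for $j\le J$. Let $j_0$ be the least nonnegative integer with $H\rho^{j_0}\le m^{-1/t}$. Since $\rho^J\le m^{-2}$ and $H\le m^{3/2}$, we have
$$1\le j_0\le J,\qquad \rho^{-j_0}\le Hm^{1/t}/\rho .$$
We cover the event $p\in\mathcal L_J$ by three cases.

*Case 1: $\dim V_{j_0}(p)\ge t$.* A subspace of dimension $s$ spanned by some of the ranges associated with $p$ is spanned by at most $s$ of them. So there are at most $H^s$ such subspaces. By (6), this case has $\mathbb P_p$-probability at most
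$$\sum_{s=t}^nH^s(\rho^s/\delta)^{j_0}\le\frac{n\,\delta^{-j_0}}m .$$
Its contribution to (8) is at most $nM\rho^{-j_0}$.

*Case 2: another class is orthogonal to all of $z_1,\dots,z_J$.* By (6), the $\mathbb P_p$-probability is at most $m(\rho^2/\delta)^J\le M/m$. The contribution to (8) is at most $M$.

*Case 3: $p\in\mathcal L_J$ and neither previous case holds.* Let $\tau$ be the least $j\ge j_0$ with $|\mathcal L_j|=1$, or $J$ if there is none. Lemma 5.3 applies at each time $i$ with $j_0<i<\tau$, and the dimension can drop at most $t-1$ times. Hence $F_\tau$ holds, where
$$F_j=\{\text{at least } j-j_0-t \text{ of the events } E_1,\dots,E_j\text{ occur}\}.$$
By Lemma 5.2 and a union bound over sets of times,
$$\mathbb P(F_j)\le(4n^2)^J\rho^{\,j-j_0-t}.$$
This also holds, trivially, when $j-j_0-t\le0$.

For $j<J$, let $G_{p,j}$ be the event that $F_j$ holds and $\mathcal L_j=\{p\}$. Let $G_{p,J}$ be the event that $F_J$ holds and $p$ is the only class orthogonal to all of $z_1,\dots,z_J$. In Case 3, the event $G_{p,\tau}$ occurs.

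For fixed $j$, the events $G_{p,j}$ are disjoint and depend only on $z_1,\dots,z_j$. Therefore, by (6),
$$\sum_p\mathbb P_p(G_{p,j})\le\delta^{-j}\,\mathbb P(F_j)\le(4n^2)^JM\rho^{-j_0-t}.$$

There are at most $J$ values of $j$. The three cases together thus contribute $O_t(M\rho^{-j_0-t})$. Since $1/\rho\le5m^{1/t^2}$, this is
$$O_t\!\left(b\log m\cdot m^{4/t+1/t^2}\right)=O_t(b\,m^{5/t}),$$
which proves (8). □

In [10], sets of class-accuracy vectors are compared by the hypervolume and epsilon indicators. Our examples limit both, even for the set of all trees.

**Corollary 5.5.** *Take the training set of Theorem 4.1 or Theorem 5.4, and let $\alpha$ be the corresponding bound. The vectors $(\operatorname{acc}_p(T))_p$ of all $b$-trees have hypervolume at most $(e\alpha)^m$ with respect to the origin. Each of them falls short of the ideal vector $(1,\dots,1)$ by at least $1-\alpha$ in some coordinate. A single all-together classifier attains the ideal vector.*

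*Proof.* All these vectors lie in the simplex $\{a\ge0:\sum_pa_p\le m\alpha\}$, whose volume is $(m\alpha)^m/m!\le(e\alpha)^m$. Each has a coordinate at most $\alpha$. The last statement is (1). □

## 6 Conclusion

An optimal division of the classes does not make a tree with linear nodes a substitute for an all-together classifier. With four attributes and inverse-polynomial margins, its accuracy can be $O((b/m)^{1/3})$, and this exponent is exact when $b$ and $m/b$ grow. For $b=m^{o(1)}$ and $b\to\infty$, the worst-case accuracy in a fixed dimension $l$ lies between $m^{-1+\Omega(1/l)}$ and $m^{-1+O(l^{-1/6})}$. The bounds concern the classifiers that trees can represent, so more data or a better choice of Pareto-optimal solutions cannot remove the loss.

Our results do not determine the exponent for $l=3$ or $l\ge5$. For binary trees with $l=4$, we prove the upper bound on accuracy but no matching guarantee. The margins in Section 5 are extremely small, and we do not know whether that bound holds with inverse-polynomial margins.

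## Appendix 1: Proof of Lemma 3.1

The sets $\{f:f(v)>s\}$, for $v\in\mathbb R^l$ and $s\in\mathbb R$, are halfspaces in the space of coefficients. Their VC dimension is at most $l+2$. By the $\varepsilon$-net theorem [8, 12], some nonempty subfamily $R$ of size $O_l(r\ln r)$ meets every such set of measure greater than $1/r$. The set $\{f:f(v)>F(v)\}$ misses $R$, which proves part 3 at every point $v$.

Take a simplex $\Delta$ containing $Z$ in its interior, and subdivide it into the domains on which $F$ is affine. These domains are the projections of the lower facets of
$$\{(z,s):z\in\Delta,\ F(z)\le s\le1+\max_\Delta F\}.$$
This polytope has dimension $l+1$ and at most $|R|+l+2$ facets. By the upper bound theorem [12], it has $O_l(|R|^{\lfloor(l+1)/2\rfloor})=O_l(|R|^k)$ complete flags of faces. To apply that theorem to flags, pull the vertices of the polar polytope. This gives a simplicial polytope with the same number of vertices and no fewer flags.

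The barycentric subdivision of our subdivision therefore has $O_l(|R|^k)$ full-dimensional simplices, and $F$ is affine on each. This gives part 2 and the bound $N$.

The barycentric subdivision is obtained by successively pulling the barycenters of the faces, in order of decreasing dimension. Pulling a point preserves regularity of a subdivision [5]. Hence there is a convex piecewise affine function on $\Delta$ whose maximal affine domains are exactly these simplices. Use its affine pieces as the scores of the machine. A piece is maximal at $z\in\Delta$ exactly when its simplex contains $z$, which proves part 1. □

## Appendix 2: Proof of Lemma 5.1

Call $\beta$ and the numbers $\langle Q,U\rangle$, $U\in\mathcal U$, the *entries* of $h=(\beta,Q)$. They determine $h$, because $\mathcal U$ spans the symmetric matrices.

The tree has at most $m^2$ ordered pairs of siblings. Their score differences have at most $m^2(|\mathcal U|+1)$ entries in total. Call a scale $\theta$ *bad* if the ratio of the absolute values of two nonzero entries lies in $(\theta^{L+1},4\theta]$. These intervals are disjoint for different scales. So at most $m^4(|\mathcal U|+1)^2$ scales are bad, which is a fraction $1/m$. Fix a scale that is not bad.

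Consider a set of at least two siblings, with scores $h_c$. Multiply the scores by a common positive constant so that the largest absolute entry of their differences is one. Each entry of a difference is then either *small*, with absolute value at most $\theta^{L+1}$, or *large*, with absolute value in $(4\theta,1]$.

Project the tuple $(h_c)$ orthogonally onto the subspace on which all the small entries of differences vanish. Call the result $(h_c^\circ)$. Only finitely many systems of linear equations can occur here. So the projection changes each entry by at most $C\theta^{L+1}$, where $C$ depends only on $m$ and $\mathcal U$. For sufficiently small $\theta_1$, the large entries keep their signs. In particular, the new scores are not all equal.

Create a node whose children are the groups of siblings with equal new scores, and give each group that score. Repeat the construction inside every group with at least two members, starting again from their original scores. Doing this at each node of $T$ produces a $b$-tree $T_\theta$ with the same leaves and distinct sibling scores.

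Suppose that, on some word, $h_c^\circ$ has a lexicographically larger signature than $h_{c'}^\circ$. Let $i\in\{0,\dots,L\}$ be the first position where they differ. The value of $h_c-h_{c'}$ at the corresponding object is a polynomial in $\theta$, and its terms satisfy:

- the term of degree $i$ exceeds $4\theta^{i+1}$;
- the earlier terms have small coefficients, so their total absolute value is at most $2\theta^{L+1}\le2\theta^{i+1}$;
- the later terms have total absolute value at most $2\theta^{i+1}$.

Hence $h_c>h_{c'}$ at that object, and $T$ does not choose $c'$. The child that $T$ does choose therefore lies in a group with maximal signature at every new node on its path. Truncation preserves maximality, so the leaf reached in $T$ is alive in $T_\theta$ at time $J$. □
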